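\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{{\cal E}}
\newcommand{\Beta}{{\rm B}}
\newcommand{\pf}[1]{\par\medskip\noindent{\sc #1. }}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Structural Entropy of Small-World Graphs:\\ A Linear Bound and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The saving obtained by compressing only the structure $S_n$ of a random graph $G_n$, and not its labels, is the conditional entropy $H(G_n|S_n)$. We study it for the small-world model of Kontoyiannis, Lim, Papakonstantinopoulou and Szpankowski. Here $n$ vertices form a ring, and vertices at distance $k\geq2$ are joined with probability $c_nk^{-a}$, where $a\in(0,1)$ is fixed, $c_n\to0$, and the mean degree, about $2b_n$, tends to infinity. The known upper bound is $n\log b_n+O(n)$, for $b_n\gg\log n$. We prove that $H(G_n|S_n)=O(n)$ for every $a$, which determines the structural entropy to within a constant per vertex. We then show that the true order depends on $a$. For $a\leq0.4$ it is $\Theta(n)$. For $a\geq0.85$ it is $o(n)$, and in fact $H(G_n|S_n)\sim(\log2)(\zeta(2a)-1)nc_n^2$. The order for intermediate exponents is left open.
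\end{abstract}

\section{Introduction}

A lossless code for a random graph $G_n$ needs about $H(G_n)$ nats. If the decoder only has to return an isomorphic copy, the relevant quantity is the \emph{structural entropy} $H(S_n)$, where $S_n$ is the isomorphism class of $G_n$. The two are related by
\begin{equation}\label{eq:chain}
H(S_n)=H(G_n)-H(G_n|S_n).
\end{equation}
When the edges are independent, $H(G_n)$ is an explicit sum, and all the difficulty lies in the last term. For an exchangeable model that term is $\log n!-E\log|{\rm Aut}(G_n)|$. In a spatial model the labels are positions, and it measures how well the unlabelled graph remembers its geometry.

Kontoyiannis, Lim, Papakonstantinopoulou and Szpankowski~\cite{klps} considered this question for a small-world model ${\rm SW}(a,b_n)$, recalled in Section~\ref{s:model}. It consists of a ring with random chords, whose probabilities decay with exponent $a\in(0,1)$, and its mean degree is about $2b_n$. For $\log n\ll b_n\ll n^{1-a}$, they expanded $H(S_n)$ with an error $o(nb_n)$, and proved that
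\begin{equation}\label{eq:old}
H(G_n|S_n)\leq n\log b_n+n\log5+O(\log n);
\end{equation}
see~\cite[Corollary 4.3 and Theorem 4.4]{klps}. Their proof of~(\ref{eq:old}) counts Hamilton cycles. It does not use the fact that different Hamilton cycles have very different probabilities of being the original ring.

\medskip\noindent{\bf Contributions.}
Fix $a\in(0,1)$ and assume only that $1\ll b_n\ll n^{1-a}$. Theorem~\ref{thm:main} establishes the following.
\begin{itemize}
\item For every $a$, we have $H(G_n|S_n)=O(n)$. So the leading term of~(\ref{eq:old}) can be removed.
\item For $a\leq0.4$ this order is exact. For small $a$, the upper and lower constants are both $2\log(1/a)+O(1)$.
\item For $a\geq0.85$, $H(G_n|S_n)$ is asymptotic to an explicit multiple of $b_n^2n^{2a-1}$, which is $o(n)$.
\end{itemize}
Thus the entropy per vertex of the labels undergoes a phase transition, governed by the exponent and not by the degree. The resulting expansions of $H(S_n)$ are in Corollary~\ref{cor:S}.

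\medskip\noindent{\bf Prior work.}
Structural entropy was computed for Erd\H{o}s--R\'enyi graphs in~\cite{cs} and for preferential attachment graphs in~\cite{lms}. For random geometric graphs see~\cite{bc,paton,vcb}. We know of no earlier improvement of~(\ref{eq:old}).

A related literature asks when a hidden ring can be recovered. Models with one edge law for nearby pairs and another for all other pairs are treated in~\cite{bagaria,clr,dwxy-nn}. A Hamilton cycle planted in an Erd\H{o}s--R\'enyi graph of mean degree $\lambda$ has its threshold for almost exact recovery at $\lambda=1/2$~\cite{gsxy}. For a smooth connection profile with no deterministic ring, only a vanishing fraction of neighbouring pairs can be recovered~\cite{pr}. None of these results covers ${\rm SW}(a,b_n)$, where the chords both hide the ring and carry information about it.

We take the use of Bhattacharyya coefficients and alternating cycles from this literature, in particular from~\cite{bagaria,dwxy,gsxy}. Comparing two independent samples from a posterior is a standard device in Bayesian inference. To treat large $a$, we combine these ideas with a coarse-graining argument, a rearrangement inequality~\cite{bt}, and the fractional Hardy inequality~\cite{herbst}.

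\medskip\noindent{\bf Paper organization.}
Section~\ref{s:prelim} contains general tools. Section~\ref{s:model} describes the model and estimates the effect of relabelling it. The main results are in Section~\ref{s:entropy}. Three lemmas are proved in the Appendix.

\section{Preliminaries: Labels and Entropy}\label{s:prelim}

\subsection{A bound on the conditional entropy}

All graphs have vertex set $\Z_n$, logarithms are natural, $h$ is the binary entropy function, and $\Beta$ is the beta function. For a permutation $\sigma$, let $G^\sigma$ be the graph in which $i,j$ are adjacent when $\sigma(i),\sigma(j)$ are adjacent in $G$. We write $P$ for the law of $G_n$, and $Q(G)$ for the probability of the isomorphism class of $G$. Then $H(G_n|S_n)=E\log[Q(G_n)/P(G_n)]$.

\begin{lemma}\label{lem:replica}
For every real function $\phi$ on graphs,
$$H(G_n|S_n)\leq E\phi(G_n)+\log\sum_\sigma\sum_G\sqrt{P(G)P(G^\sigma)}\;e^{-[\phi(G)+\phi(G^\sigma)]/2}.$$
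\end{lemma}

\pf{Proof} Let $G,G'$ be conditionally independent copies of $G_n$ given $S_n$. Their joint law is $P(G)P(G')/Q(G)$ on isomorphic pairs, and
$$H(G_n|S_n)-E\phi(G_n)=E\log\frac{Q(G)\,e^{-[\phi(G)+\phi(G')]/2}}{\sqrt{P(G)P(G')}}.$$
Apply Jensen's inequality, and note that each isomorphic pair is of the form $(G,G^\sigma)$.\qed

\subsection{Two classical inequalities}

\begin{proposition}[Janson's inequality~\cite{as}]\label{prop:janson}
Let $\Omega$ be a random subset of a finite set, with elements included independently. For subsets $A_\alpha$, let $E_\alpha=\{A_\alpha\subset\Omega\}$. The probability that no $E_\alpha$ occurs is at most $\exp\{-\sum\Pr(E_\alpha)+\sum\Pr(E_\alpha\cap E_{\alpha'})\}$, where the second sum is over pairs $\alpha\neq\alpha'$ with $A_\alpha\cap A_{\alpha'}\neq\emptyset$.
\end{proposition}

\begin{proposition}[Rearrangement~\cite{bt}]\label{prop:rearr}
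Let $f,g\geq0$ be functions on a circle, with symmetric decreasing rearrangements $f^*,g^*$. If $k\geq0$ is a nonincreasing function of the distance, then
$$\iint f(s)k(|s-s'|)g(s')\,ds\,ds'\leq\iint f^*(s)k(|s-s'|)g^*(s')\,ds\,ds'.$$
\end{proposition}

\section{The small-world model}\label{s:model}

Let $|y|$ be the distance from $y$ to $0$ around $\Z_n$. Pairs at distance one are \emph{ring edges}, and all other pairs are \emph{chords}. Throughout, $a\in(0,1)$ is fixed, $b_n\to\infty$ and $b_n=o(n^{1-a})$. Put
$$\omega=1-a,\qquad c=c_n=\omega b_n(2/n)^{\omega},\qquad q(y)=c\max\{|y|,1\}^{-a}.$$
In $G_n\sim{\rm SW}(a,b_n)$, each pair $\{i,j\}$ is present independently with probability $p(i-j)$, where $p=1$ on ring edges and $p=q$ on chords.

The natural length scale is $L=c^{-1/\omega}$, since a vertex has $\Theta(1)$ neighbours within distance $L$ on average. Our assumptions say precisely that $1\ll L\ll n$. We write
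$$u(y)=c|y|^\omega=(|y|/L)^\omega,$$
and note that $u$ is subadditive. We always take $n$ large, and implied constants may depend on $a$.

\subsection{Distinguishing two positions}

Let $r=\sqrt q$ and $D(y)=\sum_{v\in\Z_n}[r(v)-r(v-y)]^2$. This Hellinger-type quantity measures how well the chords at a vertex distinguish two positions $y$ apart. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:D}
There is $\gamma=\gamma(a)>0$ such that $\gamma u(y)\leq D(y)\leq u(y)/\gamma$ for all $y$. If $|y|\to\infty$ and $|y|/n\to0$, then $D(y)/u(y)\to2\chi_a$, where
$$\chi_a=\Beta\Big(1-\frac a2,1-\frac a2\Big)\Big(\sec\frac{\pi a}2-1\Big).$$
\end{lemma}

\subsection{Relabellings}

A permutation $\sigma$ defines a Hamilton cycle $C_\sigma$ with edges $\{\sigma(i),\sigma(i+1)\}$ and steps $\Delta_i=\sigma(i+1)-\sigma(i)$. Let $J=J(\sigma)$ be its number of chords, which is also the number of ring edges it omits. Define
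$$\beta(\sigma)=\sum_G\sqrt{P(G)P(G^\sigma)},\qquad\Pi(\sigma)=\prod_ip(\Delta_i),$$
$$\En(\sigma)=\frac14\sum_{i,j}\big[r(\sigma(i)-\sigma(j))-r(i-j)\big]^2.$$
The quantities $J$, $\beta$ and $\En$ are unchanged when $\sigma$ is replaced by $\sigma^{-1}$.

\begin{proposition}[SW relabellings]\label{prop:relabel}
For every $\sigma$,
\begin{align}
\beta(\sigma)&\leq\sqrt{\Pi(\sigma)\Pi(\sigma^{-1})}\;e^{cJ(\sigma)-\En(\sigma)},\label{eq:beta}\\
\En(\sigma)&\geq\frac1{16}\sum_i\Big(\sqrt{D(\Delta_i)}-\sqrt{D(1)}\Big)^2\geq\sum_{i:|\Delta_i|\geq2}\Big[\frac{\gamma}{32}u(\Delta_i)-O(c)\Big].\label{eq:energy}
\end{align}
\end{proposition}

\pf{Proof} The number $\beta(\sigma)$ is the product over pairs $\{i,j\}$ of $\sqrt{pp'}+\sqrt{(1-p)(1-p')}$, where $p=p(i-j)$ and $p'=p(\sigma(i)-\sigma(j))$. There are $2J$ pairs for which exactly one of $p,p'$ equals $1$. Their factors multiply to $\sqrt{\Pi(\sigma)\Pi(\sigma^{-1})}$, and each of these pairs contributes at most $c/2$ to $\En$. Every other factor is at most $\exp\{-(\sqrt p-\sqrt{p'})^2/2\}$, where the exponent is minus the contribution of that pair to $\En$. This proves~(\ref{eq:beta}).

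Let $e_i$ be the vector $j\mapsto r(\sigma(i)-\sigma(j))-r(i-j)$. Since $\sigma$ is a bijection, $e_{i+1}-e_i$ is the difference of two vectors of Euclidean norms $\sqrt{D(\Delta_i)}$ and $\sqrt{D(1)}$. Also $\sum_i\|e_{i+1}-e_i\|^2\leq4\sum_i\|e_i\|^2=16\En$. This gives the first inequality in~(\ref{eq:energy}). The second follows from $(x-y)^2\geq x^2/2-y^2$ and Lemma~\ref{lem:D}.\qed

\section{Entropy of the labels and of the structure}\label{s:entropy}

\subsection{Main results}

Let $\xi$ be the difference of two independent uniform variables on $[0,1]$. For $j\geq0$, let $Y_j=|j+\xi|^{-a}$, and define
$$\kappa_j=E\Big[\frac{Y_j}{EY_j}\log\frac{Y_j}{EY_j}\Big],\qquad\kappa(a)=\frac{\kappa_0}2+\sum_{j\geq1}\kappa_j.$$
Our constants are
\begin{align*}
A_-(a)&=\sup_{\lambda>0}\Big\{\log(\lambda+2)+\frac\lambda2\log\Big(1+\frac2\lambda\Big)-2-\lambda\kappa(a)\Big\},\\
A_+(a)&=\log\Big(2+\frac{16}{(1-a)\chi_a}\Big).
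\end{align*}
For $a>1/2$, with $\zeta$ the Riemann zeta function, we also put
$$\mu=(\zeta(2a)-1)\,nc_n^2=(\zeta(2a)-1)(1-a)^24^{1-a}\,b_n^2n^{2a-1}=o(n).$$

\begin{theorem}[SW conditional entropy]\label{thm:main}
Let $G_n\sim{\rm SW}(a,b_n)$, where $a\in(0,1)$ is fixed, $b_n\to\infty$ and $b_n=o(n^{1-a})$.
\begin{enumerate}
\item[{\rm(i)}] For every $a$,
$$[A_-(a)-o(1)]\,n\leq H(G_n|S_n)\leq[A_+(a)+o(1)]\,n.$$
\item[{\rm(ii)}] If $a\leq0.4$, then $A_-(a)>0$, so that $H(G_n|S_n)=\Theta(n)$. As $a\to0$, both $A_-(a)$ and $A_+(a)$ equal $2\log(1/a)+O(1)$.
\item[{\rm(iii)}] If $a\geq0.85$, then
$$H(G_n|S_n)=[\log2+o(1)]\,(\zeta(2a)-1)\,nc_n^2.$$
The right-hand side is a lower bound for every $a>1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[SW structural entropy]\label{cor:S}
Under the same assumptions,
$$H(S_n)=n\int_1^{n/2}h(c_ns^{-a})\,ds+O(n).$$
If $a>1/2$ or $b_n^2\log n=o(n)$, then
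$$H(S_n)=nb_n\Big[\log\frac n{b_n}-C_a^*\Big]+O(n),\qquad C_a^*=\log(2-2a)+\frac a{1-a}-1.$$
In both formulas the remainder is $-\Theta(n)$ for $a\leq0.4$, and $o(n)$ for $a\geq0.85$. For $a\geq0.85$, more precisely, $H(S_n)=\frac n2\sum_{|y|\geq2}h(q(y))-[\log2+o(1)]\mu$.
\end{corollary}

\pf{Proof} By independence, $H(G_n)=\frac n2\sum_{|y|\geq2}h(q(y))$. The summands decrease with $|y|$ and are at most $h(c)=o(1)$, so $H(G_n)=n\int_1^{n/2}h(cs^{-a})ds+o(n)$. Now use $h(x)=x\log(e/x)+O(x^2)$. Under the extra hypothesis, the quadratic term contributes $o(n)$. Extending the main term to $s\in(0,1)$ also costs $o(n)$, and
$$\int_0^{n/2}cs^{-a}\log\frac{es^a}c\,ds=b_n\Big[1-\log c+a\log\frac n2-\frac a{1-a}\Big]=b_n\Big[\log\frac n{b_n}-C_a^*\Big].$$
The claims follow from~(\ref{eq:chain}) and Theorem~\ref{thm:main}.\qed

\noindent{\bf Remark.} The constant $C_a$ printed in~\cite[Theorem 4.2]{klps} exceeds $C^*_a$ by $a^2(\log2)/(1-a)$. The reason is an arithmetic slip in the proof there, in which a term $a\log2$ is divided by $1-a$.

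\subsection{Bounds of linear order}

\pf{Proof of the upper bound in Theorem~\ref{thm:main}\,{\rm(i)}}
Apply Lemma~\ref{lem:replica} with $\phi=0$, then~(\ref{eq:beta}), and then $2\sqrt{\Pi(\sigma)\Pi(\sigma^{-1})}\leq\Pi(\sigma)+\Pi(\sigma^{-1})$. By symmetry under inversion,
$$H(G_n|S_n)\leq\log\sum_\sigma\Pi(\sigma)e^{cJ(\sigma)-\En(\sigma)}.$$
By~(\ref{eq:energy}), the summand is bounded by a product over the steps, with each factor at most one. A permutation is determined by $\sigma(0)$ and $n-1$ of its steps. So the sum is at most
$$n\Big(2+e^c\sum_{|y|\geq2}q(y)\,e^{-(\sqrt{D(y)}-\sqrt{D(1)})^2/16}\Big)^{n-1}.$$
Put $y=Ls$, so that $q(y)=|s|^{-a}/L$. By Lemma~\ref{lem:D} and dominated convergence, the inner sum tends to $\int_\R|s|^{-a}e^{-\chi_a|s|^\omega/8}ds=16/(\omega\chi_a)$.\qed

\pf{Proof of the lower bound in Theorem~\ref{thm:main}\,{\rm(i)}}
Fix $\lambda>0$. Divide the ring into $N$ arcs of $m$ or $m+1$ vertices, where $cm^\omega EY_0\to\lambda$. Thus $m=\Theta(L)$. Let $\Gamma$ be the group of permutations preserving every arc, and let $\widetilde G=G_n^\sigma$, with $\sigma$ uniform on $\Gamma$ and independent of $G_n$. Since $S_n$ is a function of $\widetilde G$,
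\begin{equation}\label{eq:lower}
H(G_n|S_n)\geq H(G_n|\widetilde G)=\log|\Gamma|-E\log|\Gamma\cap{\rm Aut}(G_n)|-[H(\widetilde G)-H(G_n)].
\end{equation}
By Stirling's formula, $\log|\Gamma|=n[\log m-1+o(1)]$.

For the second term, let $\nu_v$ be the largest number of neighbours of $v$, within its own arc, that have a common degree. An automorphism in $\Gamma$ can be revealed along each arc. There are at most $m+1$ choices for the image of the first vertex. When a vertex has image $v$, there are at most $\nu_v$ choices for the image of the next. As each $v$ is an image only once,
$$|\Gamma\cap{\rm Aut}(G_n)|\leq(m+1)^N\prod_v\nu_v.$$
Now $\log\nu_v$ is at most the number of pairs of neighbours of $v$, within its arc, that have equal degrees. The expected number of pairs of neighbours within the arc is $O(1)$. Given that two vertices are adjacent to $v$, the difference of their degrees is a constant plus a signed sum of independent Bernoulli variables, of variance $\Theta(b_n)$. By the central limit theorem it vanishes with probability $o(1)$, uniformly. So the second term in~(\ref{eq:lower}) is $o(n)$.

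For the third term, let $p_e$ be the probability of a pair $e$, and let $\bar p_e$ be its average over the $\Gamma$-orbit of $e$. By subadditivity of entropy, $H(\widetilde G)-H(G_n)\leq\sum_e[h(\bar p_e)-h(p_e)]$. This equals the sum of the relative entropies of ${\rm Bern}(p_e)$ with respect to ${\rm Bern}(\bar p_e)$. Using $\log x\leq x-1$ and $\sum_e(p_e-\bar p_e)=0$, we get
$$H(\widetilde G)-H(G_n)\leq\sum_e\Big[p_e\log\frac{p_e}{\bar p_e}+\frac{(p_e-\bar p_e)^2}{1-\bar p_e}\Big].$$
We evaluate this orbit by orbit, using Riemann sums. Within an arc the chords have total probability $(\lambda/2+o(1))m$, so $\bar p_e=(\lambda+2+o(1))/m$. The ring edges of the arc contribute $m[\log\frac m{\lambda+2}+1+o(1)]$. Its chords contribute $\frac{\lambda m}2[\kappa_0-\log(1+2/\lambda)+o(1)]$. Two arcs $j\geq1$ places apart, with $j$ fixed, contribute
$$cm^{2-a}(EY_j)\kappa_j+o(m)\leq\lambda m\kappa_j+o(m),$$
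because $EY_j\leq EY_0$. For $3\leq j\leq N/2$ we have $|p_e/\bar p_e-1|=O(1/j)$, so the contribution is $O(m/j^2)$ uniformly, and we may sum over $j$. Substituting in~(\ref{eq:lower}) and optimizing over $\lambda$ gives the bound.\qed

\pf{Proof of Theorem~\ref{thm:main}\,{\rm(ii)}}
We have $\kappa_j=a\psi_j'(a)-\psi_j(a)$, where $\psi_j(a)=\log EY_j$ is smooth and convex and vanishes at $0$. So $\kappa_j$ is increasing in $a$, and is $O(a^2)$ as $a\to0$. Explicitly,
$$EY_0=\frac2{(1-a)(2-a)},\qquad EY_1=\frac{2^{2-a}-2}{(1-a)(2-a)}.$$
For $j\geq2$, convexity gives $EY_j\geq j^{-a}$ and $|Y_j-j^{-a}|\leq|\xi|\,[(j-1)^{-a}-j^{-a}]$. Since $E\xi^2=1/6$,
$$\kappa_j\leq\frac{{\rm Var}(Y_j)}{(EY_j)^2}\leq\frac16\Big[\Big(\frac j{j-1}\Big)^a-1\Big]^2\leq\frac{a^2}{6(j-1)^2}.$$
At $a=0.4$ these formulas give $\kappa_0<0.183$, $\kappa_1<0.0301$, $\kappa_2<0.0171$ and $\sum_{j\geq3}\kappa_j<0.0172$. Hence $\kappa(a)<0.156$ for all $a\leq0.4$. Taking $\lambda=5$ gives $A_-(a)>0.787-0.78>0$.

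As $a\to0$ we have $\kappa(a)=O(a^2)$, and $\lambda=a^{-2}$ gives $A_-(a)\geq2\log(1/a)-O(1)$. Also $\chi_a\sim\pi^2a^2/8$, so $A_+(a)=2\log(1/a)+O(1)$. Finally, $A_-\leq A_+$ by~(i).\qed

\subsection{Exact asymptotics for large exponents}

From now on $a>1/2$. Let $K=\lfloor\log L\rfloor$, so that $K\to\infty$ more slowly than any positive power of $1/c$. A \emph{crossing} of a graph is a pair $(v,\ell)$, with $2\leq\ell\leq K$, such that $\{v,v+\ell\}$ and $\{v+1,v+\ell+1\}$ are both edges. Let $X(G)$ be the number of crossings of $G$. Then
$$EX(G_n)=n\sum_{\ell=2}^Kq(\ell)^2\sim\mu.$$
Reversing the labels $v+1,\ldots,v+\ell$ exchanges the two chords of a crossing with two ring edges, as in the familiar 2-opt move. We first show that almost every crossing contributes one bit.

\pf{Proof of the lower bound in Theorem~\ref{thm:main}\,{\rm(iii)}}
Call a crossing $(v,\ell)$ of $G=G_n$ \emph{good} if:
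\begin{enumerate}
\item[(a)] the reciprocal lengths of all other chords of $G$ with an endpoint within distance $3K$ of $v$ sum to at most $\sqrt c$;
\item[(b)] the vertices $v+1$ and $v+\ell$ have different degrees.
\end{enumerate}
Given the crossing, the sum in (a) has mean $O(Kc)=o(\sqrt c)$, and (b) fails with probability $o(1)$, as in the proof of~(i). So the set ${\cal F}$ of good crossings has $E|{\cal F}|\sim\mu$.

By (a), the arcs $[v,v+\ell+1]$ of good crossings are disjoint. For ${\cal U}\subset{\cal F}$, let $G_{\cal U}$ be obtained by performing the corresponding reversals. These graphs contain the ring, and by (b) their degree sequences are distinct.

Up to an additive constant, $\log P(G)$ is the sum of $\log[q/(1-q)]$ over the chords of $G$. Each reversed crossing still has two chords of length $\ell$. Any other affected chord has length $d\geq c^{-1/2}$, which changes by at most $2K$, so its term changes by $O(K/d)$. By (a), $\log[P(G_{\cal U})/P(G)]\geq-O(K\sqrt c)|{\cal F}|$. Summing over ${\cal U}$ gives $\log[Q(G)/P(G)]\geq[\log2-o(1)]|{\cal F}|$. Now take expectations.\qed

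For the upper bound we must show that all other relabellings together are negligible. This is the content of the following estimate.

\begin{proposition}\label{prop:sum}
If $a\geq0.85$ and $1\leq z=z_n\to1$, then
$$\sum_\sigma\Pi(\sigma)\,z^{J(\sigma)}\,2^{-X(C_\sigma)}\,e^{-\En(\sigma)}\leq e^{\mu/2+o(\mu)}.$$
\end{proposition}

\pf{Proof of the upper bound in Theorem~\ref{thm:main}\,{\rm(iii)}}
Let $P_\sigma(G)=\sqrt{P(G)P(G^\sigma)}/\beta(\sigma)$, and let $\Psi(\sigma)$ be the mean of $2^{-X}$ under $P_\sigma$. Under $P_\sigma$ the edges are independent, all edges of $C_\sigma$ are present, and $G^\sigma$ has law $P_{\sigma^{-1}}$.

Apply Lemma~\ref{lem:replica} with $\phi=X\log2$. By the Cauchy--Schwarz inequality, the inner sum there is at most $\beta(\sigma)\sqrt{\Psi(\sigma)\Psi(\sigma^{-1})}$. Using~(\ref{eq:beta}) and symmetrizing as before,
\begin{equation}\label{eq:tilt}
H(G_n|S_n)\leq\mu\log2+\log\sum_\sigma\Pi(\sigma)\Psi(\sigma)e^{cJ(\sigma)-\En(\sigma)}.
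\end{equation}

Call $(v,\ell)$ \emph{intact} if $C_\sigma$ contains all ring edges from $v$ to $v+\ell+1$. For each $\ell\leq K$, at most $(K+1)J$ values of $v$ fail this. An intact pair is not a crossing of $C_\sigma$. Its two chords have the same length along $C_\sigma$ as along the ring, so each has probability $q(\ell)$ under $P_\sigma$.

Toss a fair coin for every intact pair. Then $\Psi(\sigma)$ is at most $2^{-X(C_\sigma)}$ times the probability that no intact pair is a crossing whose coin shows heads. The only overlapping events are those of $(v,\ell)$ and $(v\pm1,\ell)$, and their intersections have total probability $O(nc^3)$. By Proposition~\ref{prop:janson},
$$\Psi(\sigma)\leq2^{-X(C_\sigma)}\exp\{-\mu/2+o(\mu)+O(Kc^2)J(\sigma)\},$$
uniformly in $\sigma$. Proposition~\ref{prop:sum} now shows that the last term in~(\ref{eq:tilt}) is at most $o(\mu)$.\qed

To prove Proposition~\ref{prop:sum} we view $C_\sigma$ as a walk between blocks of about $L^{3/4}$ vertices. We need two lemmas, both proved in the Appendix. The first sums over everything that can happen inside one block.

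A \emph{$k$-cover} of an arc $I$ is an ordered $k$-tuple of nonempty vertex sequences that together list each vertex of $I$ once. Let $m_1,\ldots,m_k$ be their numbers of vertices. Joining consecutive terms gives a forest $F$, to which we assign the weight
$${\rm wt}(F)=2^{-X(F)}\prod_{\mbox{\scriptsize chords }\{v,v'\}\in F}z\,q(v-v').$$
Let $\theta=0.2025$ and $W(x)=\min\{2,\theta/x\}$, with $W(0)=2$.

\begin{lemma}\label{lem:cover}
Let $a\geq0.85$ and $1\leq z\to1$, fix $\eta\in(0,1)$, and let $I$ be an arc of $t\sim L^{3/4}$ vertices. Uniformly in $k\geq1$ and $x_1,\ldots,x_k\geq0$,
$$\sum_{k\mbox{\scriptsize\rm-covers}}{\rm wt}(F)\,e^{-\sum_jx_jm_j}\leq e^{(1/2+o(1))\mu t/n}\prod_{j=1}^kt\,[W(x_j)+\eta].$$
\end{lemma}

The second lemma is a Hardy inequality, which controls the walk between blocks. Define
$$\Lambda_a=\int_\R|1-s|^{-a}|s|^{a/2-1}ds=2\Beta\Big(\frac a2,1-a\Big)+\Beta\Big(\frac a2,\frac a2\Big)=\Beta\Big(\frac a2,\frac a2\Big)\Big(\sec\frac{\pi a}2+1\Big).$$

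\begin{lemma}\label{lem:hardy}
Fix $\delta'>0$ and let $w(y)=q(y)e^{-\delta'u(y)}$. Let $\rho$ be obtained by permuting the values of $r$, and let $U(y)=\frac14\sum_v[r(y-v)-\rho(v)]^2$. Uniformly in $\rho$ and $f\geq0$,
$$\sum_{y,y'}f(y)w(y-y')f(y')\leq\frac{2\Lambda_a}{\chi_a}\sum_yU(y)f(y)^2+o(1)\sum_y[1+U(y)]f(y)^2.$$
\end{lemma}

\pf{Proof of Proposition~\ref{prop:sum}}
The ratio
$$\frac{\Lambda_a}{\chi_a}=\frac{\Beta(a/2,a/2)}{\Beta(1-a/2,1-a/2)}\cot^2\frac{\pi a}4$$
is decreasing in $a$. At $a=0.85$ it is less than $(3.909/2.573)\times1.610<2.45$. So $2\theta\Lambda_a/\chi_a<0.993$, and we can fix $\delta\in(0,1)$ such that
\begin{equation}\label{eq:crit}
2\theta'\Lambda_a/\chi_a<1,\qquad\mbox{where }\theta'=\theta/(1-\delta).
\end{equation}
Define $w$ as in Lemma~\ref{lem:hardy}, with $\delta'=\gamma\delta/64$. Note that $\sum_yw(y)=O(1)$. Let $\eta$ be the reciprocal of a large integer, to be fixed in Step~3. Below, $z$ may change from line to line, but always $z=1+o(1)$.

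\medskip\noindent\emph{Step 1: Windows and blocks.}
Partition the indices $i\in\Z_n$ into $N$ arcs, called \emph{windows}, each of $t$ or $t+1$ elements, with $t\sim L^{3/4}$. Partition the values $\sigma(i)$ into \emph{blocks}, using a rotation of the same partition. Let $\tau=\lceil t/(\log L)^2\rceil$. A chord shorter than $\tau$ joins different blocks for at most a fraction $\tau/t$ of the rotations. So for each $\sigma$ we can choose the rotation so that at most $J\tau/t$ chords of $C_\sigma$ shorter than $\tau$ join different blocks.

Cut the sequence $\sigma(i)$ whenever the window or the block changes, and call the parts \emph{pieces}. Since $\mu=\Theta(nL^{-2\omega})$ and $2\omega\leq0.3$, we have
\begin{equation}\label{eq:budget}
NL^{1/4}+\log n=o(\mu).
\end{equation}

\medskip\noindent\emph{Step 2: Potentials.}
Let
$$U_i(y)=\frac14\sum_j[r(y-\sigma(j))-r(i-j)]^2,\qquad\mbox{so that}\qquad\En(\sigma)=\sum_iU_i(\sigma(i)).$$
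Each $U_i$ has the form required in Lemma~\ref{lem:hardy}. By the triangle inequality and Lemma~\ref{lem:D}, $\sqrt{U_i(y)}$ varies by $O(\sqrt{u(t)})=o(1)$ as $i$ ranges over a window and $y$ over a block.

For a window $T$ and a block $I$, let $V_T(I)$ be the largest multiple of $\eta$ that exceeds neither $1/\eta$ nor any $U_i(y)$ with $i\in T$, $y\in I$. We also regard $V_T$ as a function of $y$, constant on blocks. If $V_T=1/\eta$ throughout $\sigma(T)$, redefine it to be $1/\eta$ everywhere. In either case,
\begin{equation}\label{eq:V}
\En(\sigma)\geq\sum_T\sum_{i\in T}V_T(\sigma(i)),\qquad\quad V_T\geq\min\{U_i,1/\eta\}-2\eta\quad(i\in T).
\end{equation}
The triangle inequality also gives $\sqrt{D(y-y')}\leq2\sqrt{U_i(y)}+2\sqrt{U_i(y')}$. By Lemma~\ref{lem:D}, the set $\{V_T<1/\eta\}$ therefore lies within distance $O_\eta(L)$ of some point of $\sigma(T)$.

\medskip\noindent\emph{Step 3: Transfer matrices.}
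Let $g_T=W((1-\delta)V_T)+\eta$. Take $i\in T$ and put $g=W((1-\delta)U_i)$. Since $W$ is decreasing and Lipschitz, (\ref{eq:V}) gives $g_T\leq g+O(\eta)$. Also $g\leq2$ and $gU_i\leq\theta'$. Apply Lemma~\ref{lem:hardy} to $\sqrt g$ times a nonnegative unit vector. It follows that the matrix $\sqrt{g_T(y)}\,w(y-y')\sqrt{g_T(y')}$ has operator norm at most
$$2\theta'\Lambda_a/\chi_a+O(\sqrt\eta)+o(1),$$
where the implied constant does not depend on $\eta$. By~(\ref{eq:crit}), we can fix $\eta$ so that this is below a constant less than one.

For blocks $I,I'$, let $\widehat w(I,I')=w(\max\{{\rm dist}(I,I'),\tau\})$. For $y\in I$ and $y'\in I'$ we have ${\rm dist}(I,I')\geq|y-y'|-2t$. Since $w$ is decreasing, telescoping shows that the symmetric matrix $[\widehat w(I,I')-w(y-y')]_+$, indexed by $y,y'$, has row sums $O(tw(\tau))=O(c^{1/4}\log^2L)=o(1)$. A matrix that is constant on blocks has the same norm as its quotient weighted by $\sqrt{|I||I'|}$. Hence the $N\times N$ matrices
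$$M_{T,T'}(I,I')=z\sqrt{|I|g_T(I)}\;\widehat w(I,I')\sqrt{|I'|g_{T'}(I')}$$
satisfy
\begin{equation}\label{eq:norm}
\|M_{T,T}\|\leq1,\qquad\|M_{T,T'}\|=O(1).
\end{equation}

\medskip\noindent\emph{Step 4: Types.}
Let $i_T$ be the first index of the window $T$. Let $R_T$ be the maximum of $|\sigma(i)-\sigma(i_T)|$ over all $i\in T$ and the first index of the next window. The \emph{type} of $\sigma$ records the rotation and, for each $T$, the value $\sigma(i_T)$, the radius $R_T$, the function $V_T$, and the number of pieces in $T$.

Given $\sigma(i_T)$ and $R_T=R$, there are at most $2R+1$ choices for the first value of the next window. By Step~2 there are at most $(2R+1)e^{O(L/t)}$ choices for $V_T$. Since $\sum_{R\geq0}(2R+1)^2e^{-\delta'(R/L)^\omega}=O(L^3)$, we obtain from~(\ref{eq:budget}) that
\begin{equation}\label{eq:types}
\sum_{\rm types}e^{-\delta'\sum_Tu(R_T)}\leq n^2e^{O(NL^{1/4})}=e^{o(\mu)}.
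\end{equation}

By subadditivity, $\sum_Tu(R_T)\leq N+\sum_{i:|\Delta_i|\geq2}u(\Delta_i)$. Now bound $\delta\En$ by~(\ref{eq:energy}), and $(1-\delta)\En$ by~(\ref{eq:V}). The summand in the proposition is then at most $e^{\delta'N-\delta'\sum_Tu(R_T)}$ times
\begin{equation}\label{eq:rest}
2^{-X(C_\sigma)}\prod_{i:|\Delta_i|\geq2}zw(\Delta_i)\;\exp\Big\{-(1-\delta)\sum_T\sum_{i\in T}V_T(\sigma(i))\Big\}.
\end{equation}
By~(\ref{eq:types}), it suffices to show that the sum of~(\ref{eq:rest}) over the permutations of any one type is at most $e^{\mu/2+o(\mu)}$, uniformly.

\medskip\noindent\emph{Step 5: The sum over one type.}
The type determines the number $k$ of pieces and their windows $T_1,\ldots,T_k$. Let $I_1,\ldots,I_k$ be their blocks, with indices taken cyclically.

If the step from piece $j$ to piece $j+1$ has length at least $\tau$, then its factor in~(\ref{eq:rest}) is at most $z\widehat w(I_j,I_{j+1})$. Otherwise its factor is at most $1\leq Lw(\tau)=L\widehat w(I_j,I_{j+1})$. A step of the second kind is a change of window, a ring edge between blocks, or a short chord between blocks. So there are at most $2N+J\tau/t$ of them. They cost at most $L^{2N}=e^{o(\mu)}$, times $(L^{\tau/t})^J$, which we absorb into $z^J$.

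Given $I_1,\ldots,I_k$, the permutation is determined by a cover of each block. The crossings of these covers are distinct crossings of $C_\sigma$. Applying Lemma~\ref{lem:cover} in every block, with $x_j=(1-\delta)V_{T_j}(I_j)$, bounds the sum of~(\ref{eq:rest}) by
$$e^{\mu/2+o(\mu)}\sum_{I_1,\ldots,I_k}\prod_{j=1}^kz\,|I_j|\,g_{T_j}(I_j)\,\widehat w(I_j,I_{j+1})=e^{\mu/2+o(\mu)}\;{\rm tr}\prod_{j=1}^kM_{T_j,T_{j+1}}.$$
Only $N$ of the factors have $T_j\neq T_{j+1}$. By~(\ref{eq:norm}), the trace is at most $Ne^{O(N)}=e^{o(\mu)}$.\qed

\section{Conclusions}

For fixed $a\in(0,1)$ and $1\ll b_n\ll n^{1-a}$, discarding the labels of a small-world graph saves only a bounded number of nats per vertex. The saving per vertex stays bounded away from zero when $a\leq0.4$. When $a\geq0.85$ it tends to zero, and the total saving is asymptotically one bit per crossing.

The values $0.4$ and $0.85$ come from our estimates, and we do not claim that they are sharp. We have not proved that a single critical exponent separates the two regimes, or that $H(G_n|S_n)/n$ converges for small $a$. It would also be interesting to know whether the structural entropy can be attained by an efficient code.

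\appendix
\section*{Appendix: Proofs}

\pf{Proof of Lemma~\ref{lem:D}}
Let $y\neq0$. The terms of $D(y)$ with $|v|\leq2|y|$ sum to $O(u(y))$. Each other term is $O(c|y|^2|v|^{-a-2})$, by the mean value theorem. This gives the upper bound. It also shows that, for $A\geq2$, the terms with $|v|>A|y|$ sum to $O(u(y)A^{-1-a})$.

For the lower bound with $|y|\geq2$, use the terms with $|v|\leq|y|/4$. They satisfy $|v-y|\geq\frac32\max\{|v|,1\}$, so each is at least a constant times $c|y|^{-a}$. For $|y|=1$, use the term $v=2y$.

By the tail estimate and Riemann sums, $D(y)/u(y)$ tends to $\int_\R(|s|^{-a/2}-|s-1|^{-a/2})^2ds$. The interval $(0,1)$ contributes $2/\omega-2\Beta(1-\frac a2,1-\frac a2)$. Each of the two half-lines contributes
$$\int_0^\infty\Big\{2s^{-a/2}\big[s^{-a/2}-(1+s)^{-a/2}\big]-\big[s^{-a}-(1+s)^{-a}\big]\Big\}ds=\frac a\omega\,\Beta\Big(1-\frac a2,a\Big)-\frac1\omega,$$
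as is seen by writing each bracket as the integral of a derivative. By the reflection formula, $\frac a\omega\Beta(1-\frac a2,a)=\Beta(1-\frac a2,1-\frac a2)\sec\frac{\pi a}2$. So the total is $2\chi_a$.\qed

\pf{Proof of Lemma~\ref{lem:cover}}
\emph{Step 1: Decomposition of the forest.}
Give each vertex of $I$ a left and a right \emph{slot}. A \emph{gap} consists of the right slot of a vertex and the left slot of the next. We include an \emph{outer} gap between the last and first vertices, so there are $t$ gaps in cyclic order. A gap is \emph{open} unless it corresponds to a ring edge of $F$. The outer gap is always open.

At a vertex $v$, the number of slots in open gaps exceeds the number of chords by $2-\deg_F(v)$. Attach the chords to distinct such slots by any fixed rule. Exactly $2k$ of these slots remain free. The open gaps and the chords now form a graph on slots, whose components determine $F$. There are $k$ alternating paths, called \emph{chains}, each of which begins and ends with a gap. The other components are alternating cycles, called \emph{loops}. Choose an end gap of each chain as its \emph{root}, and let ${\cal R}$ be the set of roots.

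Consider a loop with exactly two gaps, neither of them outer, at distance at most $K$ within $I$. Call it \emph{crowded} if another open gap lies between them. Otherwise its chords form a crossing, because the other pairing of its slots would close a cycle in $F$. In that case call it a \emph{flip}. All remaining loops are \emph{large}. Let $d$ be the number of chords that are not in flips.

\medskip\noindent\emph{Step 2: Sizes of the paths.}
The roots divide $I$, viewed cyclically, into $k$ arcs, of sizes $m'_1,\ldots,m'_k$, say. Replace the chords of every flip by the ring edges at its two gaps. This does not change the vertex sets of the paths of $F$. Afterwards at most $d$ paths contain a chord, and at most $2d$ paths end at a free slot of a chain that contains a chord. Every other path is one of the $k$ arcs.

Put $f_j(m)=\min\{m,2\}e^{-x_jm}+\eta/2$, and define
$$\Phi({\cal R})=\sum_\alpha\prod_{j=1}^kf_j(m'_{\alpha(j)}),$$
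where $\alpha$ ranges over the permutations of $\{1,\ldots,k\}$. A cover with forest $F$ is obtained by ordering and orienting its paths, and a path with $m$ vertices has $\min\{m,2\}$ orientations. Match the at most $3d$ paths that are not arcs with the unused arcs. Each such path gives a factor of at most $2$, while $f_j\geq\eta/2$. So the covers with forest $F$ contribute at most
$${\rm wt}(F)\,(4/\eta)^{3d}\,\Phi({\cal R}).$$

\medskip\noindent\emph{Step 3: The sum over forests with given roots.}
Give each chord outside the flips the weight $(4/\eta)^3zq$, and each flip with chords of length $\ell$ the weight $z^2q(\ell)^2/2$. The product of these weights is at least ${\rm wt}(F)(4/\eta)^{3d}$.

Let $M$ be the matrix, indexed by slots, for following a chord with weight $(4/\eta)^3zq$ and then passing through a gap. Its row and column sums are at most $\epsilon_n=O(ct^\omega)=o(1)$. The sum of squares in any row or column is $O(c^2)$. We deduce the following bounds on total weights.
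\begin{itemize}
\item The chains with a given root have weight at most $1+2\sum_{m\geq1}\epsilon_n^m=1+o(1)$.
\item The flips have weight at most $\frac12z^2t\sum_{\ell\geq2}q(\ell)^2=(\frac12+o(1))\mu t/n$.
\item The loops with two chords through a given gap have weight $O(c^2)$.
\item The large loops have weight $o(tc^2)$. Indeed, those with $m\geq3$ chords have weight at most ${\rm tr}\,M^m=O(tc^2\epsilon_n^{m-2})$. Those with at most two chords through the outer gap have weight $O(c)$. The rest have weight $O(tc^2K^{1-2a})$.
\end{itemize}

It remains to handle crowded loops. Call two components \emph{close} if they have gaps within distance $K$ of each other. Every crowded loop is close to another component. We split the crowded loops into sets ${\cal A}_0$ and ${\cal A}_1$, with $|{\cal A}_0|\leq|{\cal A}_1|$, so that each member of ${\cal A}_1$ is close to a component outside ${\cal A}_1$. This is Ore's argument for dominating sets: take a spanning forest of the closeness graph on crowded loops, and put the smaller colour class of each nontrivial tree in ${\cal A}_0$.

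Multiply the weight of $F$ by $K^{|{\cal A}_1|-|{\cal A}_0|}\geq1$. Summing over ${\cal A}_1$, with the other components fixed, gives a factor $e^{O(K^2c^2)}=1+o(1)$ for each of their gaps. This affects none of the bounds above. The candidates for ${\cal A}_0$ now have total weight $O(tc^2/K)$. A sum over sets of loops is at most the exponential of their total weight. Therefore
\begin{equation}\label{eq:forests}
\sum_{F\mbox{\scriptsize\ with roots }{\cal R}}{\rm wt}(F)(4/\eta)^{3d}\leq(1+o(1))^k\,e^{(1/2+o(1))\mu t/n}.
\end{equation}

\medskip\noindent\emph{Step 4: The sum over roots.}
Let $\epsilon=k/t$. We count partitions of a $t$-cycle into $k$ labelled arcs, and insert the factor $e^{k-\epsilon\sum_jm_j}=1$. Since $(k-1)!\,e^k\leq ek^k$,
$$\sum_{\cal R}\Phi({\cal R})=t\,(k-1)!\sum_{m_1+\cdots+m_k=t}\prod_jf_j(m_j)\leq e\,t\prod_j\Big[t\epsilon\sum_{m\geq1}f_j(m)e^{-\epsilon m}\Big].$$
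We have $\epsilon\sum_{m\geq1}e^{-\epsilon m}\leq1$. Moreover, for $x\geq0$ and $s=\epsilon+x$,
$$x\epsilon\sum_{m\geq1}\min\{m,2\}e^{-sm}=x\epsilon\,e^{-s}\coth\frac s2\leq\frac14\,se^{-s}\Big(2+\frac{s^2}6\Big)\leq\theta.$$
Here we used $x\epsilon\leq s^2/4$ and $s\coth(s/2)\leq2+s^2/6$. The function $se^{-s}(2+s^2/6)$ is maximized at the unique real root of $12-12s+3s^2-s^3$, which lies in $(1.22,1.23)$, and its value there is less than $0.81=4\theta$.

So the $j$th bracket is at most $t[W(x_j)+\eta/2]$. Combine this with~(\ref{eq:forests}). Since $\log t=o(tc^2)$ and $(1+o(1))(W+\eta/2)\leq W+\eta$, the lemma follows.\qed

\pf{Proof of Lemma~\ref{lem:hardy}}
Normalize so that $\sum(1+U)f^2=1$. Extend $f$, $r$ and $\rho$ to the circle $\R/n\Z$, making them constant on unit intervals centred at the integers. Then $\frac14\int[r(s-v)-\rho(v)]^2dv$ is the linear interpolation of $U$, which we denote by $U(s)$. We extend $D$ in the same way. Since $|\sqrt{U(y+1)}-\sqrt{U(y)}|=O(\sqrt c)$, we have $\int Uf^2\leq\sum Uf^2+o(1)$.

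For $s>0$ let $\bar w(s)=cs^{-a}e^{-\delta'cs^\omega}$. This function is decreasing, with integral $O(1)$. The differences $w(y)-\bar w(|y|+1)$ are nonnegative and sum to $O(c)$. So the left-hand side of the lemma is at most $\iint f(s)\bar w(|s-s'|)f(s')+o(1)$. By Proposition~\ref{prop:rearr}, this does not decrease when $f$ is replaced by $f^*$.

Next, $U(s)=\frac12\int r^2-\frac12\int r(s-v)\rho(v)dv$, and $\rho^*=r$. So a second application of Proposition~\ref{prop:rearr} gives
\begin{equation}\label{eq:star}
\int D\,(f^*)^2\leq4\int Uf^2\leq4\sum Uf^2+o(1).
\end{equation}
By Lemma~\ref{lem:D}, $D(s)\to\infty$ uniformly on $|s|>\sqrt{nL}$. The restriction of $f^*$ to this set therefore has $L^2$ norm $o(1)$, and discarding it changes the double integral by $o(1)$. Let $f_0$ be what remains, regarded as a function on $\R$. On its support, distances on the circle and on the line agree, and Lemma~\ref{lem:D} gives $2\chi_au(s)\leq(1+o(1))D(s)+o(1)$.

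We finish with the classical Schur-test proof of the fractional Hardy inequality~\cite{herbst}. Integrate
$$2f_0(s)f_0(s')\leq f_0(s)^2|s/s'|^{1-a/2}+f_0(s')^2|s'/s|^{1-a/2}$$
against $c|s-s'|^{-a}$, which dominates $\bar w(|s-s'|)$. By the definition of $\Lambda_a$,
$$\iint f_0(s)\,c|s-s'|^{-a}f_0(s')\,ds\,ds'\leq\Lambda_a\int uf_0^2\leq\frac{\Lambda_a}{2\chi_a}\int D\,(f^*)^2+o(1).$$
Together with~(\ref{eq:star}), this proves the lemma.\qed

\end{document}
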